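# Optimal estimation in translation-invariant gapped phases from a single copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth, translation-invariant family of gapped ground states of a quantum spin lattice in any dimension. We ask how well its finitely many parameters can be estimated from one copy of a cube of $N$ sites.

We first construct a *local absorber*, an interaction between the spins and one ancilla per site. It depends on a reference parameter but not on $N$, its tails decay faster than any power, and it acts for a fixed time. In a shrinking neighbourhood of the reference parameter it converts the correlated state into $N$ independent copies of a pure ancilla state, with vanishing error. The conversion is asymptotically reversible, which proves strong quantum local asymptotic normality for these families. The spins are never disentangled, so topologically ordered phases are included.

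We then combine the absorber with displaced-null measurements on the individual ancillas. For identifiable families with non-singular quantum Fisher information per site, the resulting counting estimator asymptotically attains the Holevo bound of the quantum geometric tensor per site. No measurement on the cube does better in the local asymptotic minimax sense.

## I. Introduction and main results

The sensitivity of a many-body ground state to its couplings is commonly measured by its quantum geometric tensor, whose real part is a quarter of the quantum Fisher information (QFI) [4,5]. In a gapped phase this tensor is extensive. One therefore expects a single sample of $N$ sites to determine the couplings with mean square error of order $1/N$, and the Holevo bound [2] to give the best constant.

Girotti, Godley and Guţă [1] showed why such an expectation needs proof. For independent copies of a pure state, a *null measurement*, whose basis contains a good estimate of the state, has nearly maximal Fisher information and can still miss the $1/N$ rate. They repaired this by displacing the basis slightly, and attained the Holevo bound by counting rare outcomes. They also proposed carrying the method over to correlated systems, naming multi-parameter Markov dynamics as a target. Here we carry it over to smooth, translation-invariant gapped families in every dimension.

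### Null measurements for correlated states

For the output of a quantum Markov chain, a null measurement is provided by a coherent absorber [6], which maps the reference output to a product state. This was applied to estimation in [7,8]. The closest work to ours is [9], which combines the absorber with a displacement and counts patterns of excitations. It gives theoretical and numerical evidence that the estimator attains the quantum Cramér-Rao bound for one parameter.

Adaptive measurements of individual sites can also saturate the QFI of a one-parameter pure family at a chosen point [10,11]. By the lesson of [1], saturation at a point does not by itself give an optimal estimator from one copy.

Mapping the reference state to a product state cannot work throughout gapped phases, because local dynamics of bounded duration cannot remove topological order [12].

### A local absorber for gapped phases

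Our absorber leaves the reference ground state $\Omega$ in place and removes only the deviation from it. Let $\Psi_u$ be the state obtained by shifting the parameter by $u_x$ at site $x$. Theorem 1 gives a quasi-local evolution $U$ of fixed duration, and single-site states $\phi_{u_x}$, such that

$$
d\Big(U(\Psi_u\otimes \mathbf 0),\ \Omega\otimes\bigotimes_x\phi_{u_x}\Big)^2\le C\sum_x\big(|u_x|^4+|\nabla u_x|^2\big).
$$

Here $d(\psi,\chi)=\arccos|\langle\psi,\chi\rangle|$, $\mathbf 0$ is the ancilla vacuum, and $\nabla$ is the lattice gradient. The constant does not depend on the volume. For a shift of order $N^{-1/2}$ on a cube of $N$ sites, the right side tends to zero.

The construction starts from the familiar use of energy filters to obtain quasi-local creation and annihilation operators [18,19]. In an interacting system these operators are not bosonic, and they do not give a lossless coupling. The new ingredient, Lemma 2, is an explicit correction that makes the required canonical commutation relation exact on the ground state.

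### Local asymptotic normality and the Holevo bound

Theorem 2 gives channels in both directions between the state of a cube and $N$ independent copies of $\phi$. This is quantum local asymptotic normality (QLAN) in its strong form. QLAN is known for independent copies [13], where the channel can be realised by coupling to a field [14], and for Markov chains [15,16]. For lattice systems, central limit theorems for fluctuation operators [17] point to the Gaussian limit but do not supply such channels.

Theorem 3 is the statistical conclusion. For identifiable models with non-singular QFI per site, the Holevo bound is the local asymptotic minimax risk for one copy of the cube. It is attained by a rough measurement on a thin layer, the absorber on the remainder, and a displaced-null measurement on each ancilla.

Section II sets out the models. Section III explains the correction, Section IV gives the conversion theorems, and Section V treats estimation. Proofs are in the appendices.

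## II. Gapped models and their Holevo bound

### A. Almost local observables and flows

Each site of $\mathbb Z^D$ carries the same finite-dimensional Hilbert space, and $\mathcal A$ is the quasi-local algebra. We write $a_x$ for the translate of $a$ by $x$, and $\langle x\rangle=1+|x|$. Let $\Pi_X$ be the normalised partial trace over the complement of $X$, and $B(x,R)$ the cube of radius $R$ around $x$. Define

$$
\|a\|_{p,x}=\|a\|+\sup_{R\ge0}(1+R)^p\|a-\Pi_{B(x,R)}a\|,\qquad \|a\|_p=\|a\|_{p,0}.
$$

An operator is *almost local* if all these norms are finite. Such operators form a $*$-algebra. Truncating the factors to cubes gives $\|ab\|_p\le C\|a\|_p\|b\|_p$ and

$$
\|[a,b]\|_{p,x}\le C\langle x-y\rangle^{-p}\|a\|_{2p,x}\|b\|_{2p,y}. \tag{1}
$$

Let $\Phi^{(x)}(s)$, $0\le s\le2$, be self-adjoint and continuous in $s$, with $\sup_{x,s}\|\Phi^{(x)}(s)\|_{p,x}<\infty$ for all $p$. These terms generate a *flow* of automorphisms satisfying, for almost local $a$,

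$$
\partial_s\alpha_s(a)=\alpha_s\Big(i\sum_x[\Phi^{(x)}(s),a]\Big).
$$

We use three standard consequences of Lieb-Robinson bounds [20]. Their constants depend on the flows only through the bounds on their terms.

**(L1)** For each $p$ there are $q,C$ such that $\|\alpha_s^{\pm1}(a)\|_{p,x}\le C\|a\|_{q,x}$.

**(L2)** Suppose the terms of two flows differ by at most $\kappa$ in norm at all sites within distance $w$ of a finite set $X$. For $a$ supported in $X$ and every $p$,
$$
\|\alpha_s(a)-\alpha'_s(a)\|\le C_p|X|^2\|a\|\big((1+w)^{-p}+\kappa(1+w)^D\big).
$$

**(L3)** For a finite-range, translation-invariant, time-independent Hamiltonian, (L1) holds at all times, with $C$ growing polynomially in time.

### B. Gapped models

A state $\omega$ is a *gapped ground state* of a finite-range translation-invariant Hamiltonian $H$ if, for some $\gamma>0$ and all local $a$,

$$
\omega(a^\dagger[H,a])\ge\gamma\big(\omega(a^\dagger a)-|\omega(a)|^2\big).
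$$

In the GNS representation this says that $H\Omega=0$ and $H\ge\gamma$ on $\Omega^\perp$. The condition concerns the bulk. It allows topological order and gapless edge modes.

Let $\Theta\subset\mathbb R^m$ be compact and convex with non-empty interior. A family $(\omega_\theta)_{\theta\in\Theta}$ of translation-invariant states is a **gapped model** if the following hold.

**(G)** For some $\theta_0$, the state $\omega_{\theta_0}$ is a gapped ground state, or is obtained from one by a flow.

**(S)** There are self-adjoint almost local $k_1(\theta),\dots,k_m(\theta)$, Lipschitz in $\theta$ for each norm $\|\cdot\|_p$, such that for almost local $a$ the function $\omega_\theta(a)$ is $C^1$ and
$$
\partial_j\omega_\theta(a)=\omega_\theta\Big(i\sum_x[k_j(\theta)_x,a]\Big).
$$

By subtracting scalars we assume $\omega_\theta(k_j(\theta))=0$.

Condition (S) is the usual notion of a smooth family within a gapped phase [21]. It is what quasi-adiabatic continuation provides [18,22,23]. For example, it holds for the unique thermodynamic limit of ground states of smooth finite-range Hamiltonians whose gap is uniform in the parameter and the volume. Through their parent Hamiltonians [24], this includes the stationary outputs of smooth families of primitive quantum Markov chains.

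Integrating (S) along a segment gives

$$
\omega_{\tau+\delta}=\omega_\tau\circ\alpha_1,\qquad \Phi^{(x)}(s)=\delta\cdot k(\tau+s\delta)_x, \tag{2}
$$

because $\omega_{\tau+s\delta}(\alpha_s^{-1}(a))$ has zero derivative in $s$.

The gap enters only through the next lemma. We write $\Omega$ for the GNS vector of the state under discussion, and set $\operatorname{sd}_\omega(a)^2=\omega(a^\dagger a)-|\omega(a)|^2$.

**Lemma 1.** *Let $\omega=\omega_\theta$ belong to a gapped model. Every almost local $a$ has a creation part $a^+$ with*
$$
a^+\Omega=(a-\omega(a))\Omega,\qquad (a^+)^\dagger\Omega=0,\qquad\|a^+\|_p\le C\|a\|_q,
$$
*where $q$ and $C$ depend on $p$ but not on $\theta$. With $a^-=((a^\dagger)^+)^\dagger$,*
$$
\omega(ab)-\omega(a)\omega(b)=\omega([a^-,b])\qquad(b\in\mathcal A). \tag{3}
$$
*For each flow $\alpha$ there are $q,C$, depending only on the model and the bounds on the flow, such that all finite sums satisfy*
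$$
\operatorname{sd}_{\omega\circ\alpha_s}\Big(\sum_xa^{(x)}\Big)^2\le C\sum_x\|a^{(x)}\|_{q,x}^2. \tag{4}
$$

The proof is in Appendix A.

### C. The geometric tensor and the Holevo bound

The quantum geometric tensor per site is

$$
Q_{ij}(\theta)=\sum_x\omega_\theta\big(k_i(\theta)\,k_j(\theta)_x\big).
$$

The sum converges by (1) and (3). It is a limit of normalised Gram matrices, so $Q\ge0$. The QFI per site is $4\operatorname{Re}Q$.

Fix a real weight matrix $W>0$. For $Q=\Gamma^\dagger\Gamma$ with $\operatorname{Re}Q>0$, the Holevo bound is

$$
\mathcal H^W(Q)=\min\Big\{\operatorname{Tr}WV:\ V\ge(\langle\xi_i,\xi_j\rangle)_{ij},\quad 2\operatorname{Re}\langle\xi_i,\Gamma\delta\rangle=\delta_i\ \text{ for all }\delta\in\mathbb R^m\Big\}. \tag{5}
$$

The minimum is over complex vectors $\xi_1,\dots,\xi_m$ and real symmetric $V$. This is the usual Holevo bound of a pure-state model whose tangent vectors are the columns of $\Gamma$ [2,3]. It depends only on $Q$, since projecting the $\xi_i$ onto the range of $\Gamma$ decreases their Gram matrix. For real $Q$ it equals the quantum Cramér-Rao bound $\operatorname{Tr}W(4Q)^{-1}$.

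## III. Why the naive absorber needs a correction

Consider first the toric code, with unit stabiliser couplings, in a weak field $-\theta\sum_eZ_e$. To first order its ground state is $\Omega+\frac\theta4\sum_eZ_e\Omega$, where $Z_e$ creates anyons at the two ends of the edge $e$. Let $P_e$ project onto the presence of both anyons, and put $b_e=Z_eP_e$.

Then $b_e\Omega=0$, and $b_eb_{e'}^\dagger\Omega$ equals $\Omega$ if $e=e'$ and zero otherwise. An exchange coupling between $b_e$ and an ancilla qubit therefore removes the anyon pair and transfers its amplitude to the ancilla. The spins return to the toric code state.

In a general model, Lemma 1 still gives an annihilator $b$ for the excitation produced by changing a parameter. After normalisation, however, we only know that

$$
\sum_x b\,b_x^\dagger\Omega=\Omega+\eta,\qquad \eta\perp\Omega .
$$

The residual $\eta$ need not be small. An absorption event can thus leave a trace in the spins, entangling them with the ancilla. The following lemma removes the residual without changing the excitation that is absorbed.

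**Lemma 2.** *Let $\omega$ belong to a gapped model. Let $b_1,\dots,b_r$ be almost local with $b_i\Omega=0$. Put $M_{ij}=\sum_x[b_i,b_{j,x}^\dagger]$ and assume $\omega(M_{ij})=\mathbf 1_{ij}$. Define a matrix of operators by $c_{ij}=(M_{ij})^+$, and a column of operators by*
$$
a=(\mathbf 1-c^\dagger)(\mathbf 1+c-c^\dagger)^{-1}\,b. \tag{6}
$$
*Then the $a_i$ are almost local, with norms bounded in terms of those of the $b_i$ and the model, and*
$$
a_i\Omega=0,\qquad a_i^\dagger\Omega=b_i^\dagger\Omega,\qquad\sum_x[a_i,b_{j,x}^\dagger]\,\Omega=\mathbf 1_{ij}\,\Omega. \tag{7}
$$

No weak-coupling assumption is needed. The matrix $c-c^\dagger$ is anti-self-adjoint, so the inverse in (6) exists however large the residual is. The proof is in Appendix A.

## IV. Converting a gapped state into independent copies

### A. The local absorber

Fix a reference parameter $\tau\in\Theta$, with GNS vector $\Omega$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $Q(\tau)$, with orthonormal eigenvectors $v_l$, and set $\lambda_{m+1}=0$. Choose $r$ with $\lambda_r>0$.

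The natural choice is $r=\operatorname{rank}Q(\tau)$, for which $\lambda_{r+1}=0$. We allow smaller $r$ in order to handle points where the rank changes. Define

$$
e_l=-i\sum_j(v_l)_j\,k_j(\tau)\quad(l\le m),\qquad b_l=\lambda_l^{-1/2}(e_l^+)^\dagger\quad(l\le r).
$$

Since $\sum_x\omega_\tau(e_l^\dagger e_{l',x})=v_l^\dagger Qv_{l'}$, the $b_l$ satisfy the hypotheses of Lemma 2. Let $a_l$ be the corrected operators.

Attach to each site an ancilla with basis $|0\rangle,\dots,|r\rangle$, and put $\sigma_l=|0\rangle\langle l|$. The absorber is the Hamiltonian $\sum_xg_x$, where

$$
g=i\sum_{l\le r}\big(\sigma_l^\dagger a_l-\sigma_la_l^\dagger\big). \tag{8}
$$

Every $g_x$ annihilates $\widetilde\Omega=\Omega\otimes\mathbf 0$. The dynamics is therefore implemented by a unitary group $U_t$ fixing $\widetilde\Omega$. We set $U=U_{\pi/2}$.

Define the $r\times m$ matrix $\Gamma$ by $(\Gamma\delta)_l=\sqrt{\lambda_l}\,v_l^\dagger\delta$, and the single-ancilla model by

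$$
\phi_\delta=\exp\Big(\sum_{l\le r}(\Gamma\delta)_l\,\sigma_l^\dagger-\text{h.c.}\Big)|0\rangle.
$$

Finally, for a finitely supported profile $u:\mathbb Z^D\to\Theta-\tau$, put

$$
X_s=\sum_xu_x\cdot k(\tau+su_x)_x,\qquad i\partial_sV_s=X_sV_s,\quad V_0=\mathbf 1,\qquad\Psi_u=V_1\Omega.
$$

By (2) and (L2), $\Psi_u$ approximates $\omega_{\tau+\delta}$ well inside any large region on which $u_x=\delta$.

**Theorem 1.** *For a gapped model, the interaction $g$ is almost local, and every finitely supported profile $u:\mathbb Z^D\to\Theta-\tau$ satisfies*
$$
d\Big(U(\Psi_u\otimes\mathbf 0),\ \Omega\otimes\bigotimes_x\phi_{u_x}\Big)^2\le C\sum_x\big(|u_x|^4+|\nabla u_x|^2+\lambda_{r+1}|u_x|^2\big).
$$
*The constant $C$ and the norms $\|g\|_p$ are bounded in terms of the model and a lower bound on $\lambda_r$, uniformly in $\tau$.*

The proof is in Appendix B.

### B. Local asymptotic normality

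Let $\Lambda$ be a cube of side $L$, with $N=L^D$ sites, and let $\rho_\Lambda(\theta)$ be the reduced density matrix of $\omega_\theta$. The channel $\mathcal T_\Lambda$ acts as follows.

1. Attach ancillas in the state $|0\rangle$ and evolve for time $\pi/2$ under $\sum_{x\in\Lambda}\Pi_\Lambda(g_x)$.
2. Discard the spins, and reset to $|0\rangle$ the ancillas in the boundary layer of width $\lfloor\sqrt L\rfloor$.

This uses only the spins in $\Lambda$. Below we identify pure states with their density matrices.

**Theorem 2.** *For a gapped model there is a channel $\mathcal T'_\Lambda$, independent of $\delta$, such that for all $\tau+\delta\in\Theta$ both*
$$
\big\|\mathcal T_\Lambda(\rho_\Lambda(\tau+\delta))-\phi_\delta^{\otimes N}\big\|_1\quad\text{and}\quad\big\|\mathcal T'_\Lambda(\phi_\delta^{\otimes N})-\rho_\Lambda(\tau+\delta)\big\|_1
$$
*are at most*
$$
C\sqrt N\,|\delta|\big(|\delta|+L^{-1/4}+\sqrt{\lambda_{r+1}}\big)+C/N. \tag{9}
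$$
*The constant has the same uniformity as in Theorem 1.*

The proof is in Appendix C.

Take $r=\operatorname{rank}Q(\tau)$ and $\delta=h/\sqrt N$. Then (9) vanishes uniformly over $|h|\le N^\epsilon$ for any $\epsilon<1/(4D)$. By QLAN for independent pure states, reviewed in [1], the local model converges on bounded sets of $h$ to the coherent-state model $|\Gamma h\rangle$. In particular, the local asymptotic statistics of a gapped model depend only on $Q$, whatever its phase.

## V. Achieving the Holevo bound with displaced-null measurements

Call a gapped model *regular* if $\theta\mapsto\omega_\theta$ is injective and $\operatorname{Re}Q(\theta)>0$ on $\Theta$. Put

$$
\epsilon=\frac1{50D},\qquad\ell_N=N^{-1/2+\epsilon},\qquad\Delta_N=N^{-1/2+3\epsilon}.
$$

Split $\Lambda$ into a corner cube $\Lambda_2$ of side $L-\lceil LN^{-\epsilon/3}\rceil$ and its complement $\Lambda_1$. Then $n=|\Lambda_2|$ satisfies $n/N\to1$. Let $\Theta_N$ be a maximal $\ell_N$-separated subset of $\Theta$.

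**Lemma 3.** *For a regular gapped model there are constants $K,C$ and an estimator $\tilde\theta_N\in\Theta_N$, obtained by measuring $\Lambda_1$, such that*
$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(|\tilde\theta_N-\theta|>K\ell_N\big)\le CN^{-2}.
$$

For large $N$ the strategy has three steps.

**Step 1: localisation.** Measure $\Lambda_1$ and set $\tau=\tilde\theta_N$.

**Step 2: absorption.** Let $r$ be the number of eigenvalues of $Q(\tau)$ exceeding $1/\log N$, and apply $\mathcal T_{\Lambda_2}$.

**Step 3: displaced-null measurement.** This step is the measurement of [1], which is closely related to that of [3]. Take a minimiser $(V,\xi_i)$ in (5) for the matrix $\Gamma$ of Step 2. Choose $\xi_i'\in\mathbb C^m$ with Gram matrix $V-(\langle\xi_i,\xi_j\rangle)$, and add $m$ empty levels to each ancilla. The constraints in (5) force $V>0$, so

$$
f_j=\sum_i(V^{-1/2})_{ji}\,(\xi_i\oplus\xi_i'),\qquad j=1,\dots,m,
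$$

are orthonormal and orthogonal to $|0\rangle$. Complete $|0\rangle,f_1,\dots,f_m$ to a basis and rotate it by

$$
\exp\Big(\Delta_N\sum_j\big(|f_j\rangle\langle0|-|0\rangle\langle f_j|\big)\Big).
$$

Measure each ancilla in this basis, and let $n_j$ count the outcomes associated with $f_j$. Set

$$
y_j=\frac{\Delta_N}2-\frac{n_j}{2n\Delta_N},\qquad\hat\theta_N=\tau+\hat\delta,
$$

where $\hat\delta$ is the point of the ball $\{|\delta|\le2K\ell_N\}$ nearest to $2V^{1/2}y$ in the $W$-norm.

For an estimator $\hat\theta$ based on $\rho_\Lambda(\theta)$, write $R_N(\hat\theta,\theta)=\mathbb E_\theta[(\hat\theta-\theta)^TW(\hat\theta-\theta)]$.

**Theorem 3.** *Consider a regular gapped model and an interior point $\theta$ of $\Theta$.*

*(i) With the infimum taken over all measurements on one copy of $\Lambda$ and all estimators,*
$$
\lim_{R\to\infty}\liminf_{L\to\infty}\ \inf_{\hat\theta}\ \sup_{|h|\le R}N\,R_N\big(\hat\theta,\theta+h/\sqrt N\big)\ge\mathcal H^W(Q(\theta)).
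$$

*(ii) For every sequence $\theta_N=\theta+O(N^{-1/2})$, the three-step estimator satisfies*
$$
\lim_{L\to\infty}N\,R_N(\hat\theta_N,\theta_N)=\mathcal H^W(Q(\theta)).
$$
*Moreover, under $\theta_N$ the vector $\sqrt N\,V^{-1/2}(\hat\theta_N-\theta_N)$ converges in law to a standard normal vector, where $V$ is the matrix chosen in Step 3.*

Lemma 3 and Theorem 3 are proved in Appendix D.

## VI. Conclusions and outlook

Near a reference parameter, a smooth translation-invariant gapped family can be converted into independent copies by a quasi-local interaction of fixed duration. For regular models this gives the geometric tensor an operational meaning for a single sample, and the Holevo bound is attained by counting single-ancilla outcomes. In one dimension it gives an optimal multi-parameter counting scheme for regular families of stationary Markov outputs, with an absorber different from that of [7–9].

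The results have three limitations. The absorber has rapidly decaying tails rather than finite range. Its constants depend on the gap, so nothing is claimed at a critical point. Noise at a fixed rate per site is not covered.

We also leave open whether the absorber is ever necessary for a single parameter in dimension $D\ge2$. Adaptive single-site measurements saturate the QFI of a finite pure system at a point [10]. We do not know whether they attain the quantum Cramér-Rao bound from one cube in every such model.

## Appendix A: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

First let $\omega$ be a gapped ground state, with dynamics $\alpha_t$ and generator $\mathcal L=i[H,\cdot]$. We may assume $\omega(a)=0$. Choose a smooth, real, odd function $s(E)$ equal to $1$ for $E\ge\gamma$, and define $F$ by

$$
\int F(t)e^{itE}\,dt=\frac{s(E)}{1+E^2}.
$$

The right side and all its derivatives are integrable, so $F$ is bounded and decays faster than any power. It is purely imaginary. Put

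$$
J(a)=\int F(t)\,\alpha_t\big((1-\mathcal L^2)a\big)\,dt.
$$

By (1) and (L3), $\|J(a)\|_p\le C\|a\|_q$. Since $a\Omega\perp\Omega$, we have $J(a)\Omega=s(H)a\Omega=a\Omega$. Also $J(a)^\dagger=-J(a^\dagger)$, so $J(a)^\dagger\Omega=-a^\dagger\Omega$. Hence $a^+=(a+J(a))/2$ has the required properties.

For a state $\omega\circ\alpha$, use $\alpha^{-1}((\alpha(a))^+)$. By (G), (2) and (L1), this covers every $\omega_\theta$ with uniform constants.

The left side of (3) equals $\langle(a^\dagger)^+\Omega,b\Omega\rangle=\omega(a^-b)$. This is $\omega([a^-,b])$ because $a^-\Omega=0$.

By translation invariance, (1) and (3), the covariance of $a^{(x)\dagger}$ and $a^{(y)}$ is at most
$$
C\langle x-y\rangle^{-D-1}\|a^{(x)}\|_{q,x}\|a^{(y)}\|_{q,y}
$$
in modulus. Young's inequality gives (4) for the trivial flow. The general case follows by applying this to $\alpha_s(a^{(x)})$ and using (L1). ∎

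### Proof of Lemma 2

The entries of $M$ are almost local by (1), and those of $c$ by Lemma 1. Put $A=\mathbf 1+c-c^\dagger$, and let $A_R$ be obtained by applying $\Pi_{B(0,R)}$ to each entry. Both matrices have the form identity plus anti-self-adjoint, so their inverses have norm at most one. Thus

$$
\|A^{-1}-A_R^{-1}\|\le\|A-A_R\|.
$$

The entries of $A_R^{-1}$ are supported in $B(0,R)$, so $\|A^{-1}-\Pi_{B(0,R)}A^{-1}\|\le2\|A-A_R\|$. This proves the locality assertion.

The first identity in (7) follows from $b_i\Omega=0$. For the second, write $\mathbf 1-c^\dagger=A-c$, so that

$$
a_i=b_i-\sum_lc_{il}(A^{-1}b)_l.
$$

Taking adjoints and using $c_{il}^\dagger\Omega=0$ gives $a_i^\dagger\Omega=b_i^\dagger\Omega$.

For the third, note that $M_{lj}\Omega=(\mathbf 1_{lj}+c_{lj})\Omega=A_{lj}\Omega$. Since the $a_i$ and $b_l$ annihilate $\Omega$,

$$
\sum_x[a_i,b_{j,x}^\dagger]\Omega=\sum_l\big((\mathbf 1-c^\dagger)A^{-1}\big)_{il}M_{lj}\Omega=(\mathbf 1-c^\dagger)_{ij}\Omega=\mathbf 1_{ij}\Omega.
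$$
∎

## Appendix B: Proof of Theorem 1

The bounds on $g$ follow from Lemmas 1 and 2. The relations (7) hold at every site, because $\omega_\tau$ is translation invariant. Adding ancillas in their vacuum preserves (G) and (S), so (4) also holds on the enlarged lattice. For profiles, $\|\cdot\|_{\ell^p}$ denotes the usual sequence norm.

**Step 1: transfer of one excitation.** For finitely supported $z:\mathbb Z^D\to\mathbb C^r$, define

$$
\mathsf S(z)=\sum_{x,l}z_{l,x}b_{l,x}^\dagger\widetilde\Omega,\qquad\mathsf A(z)=\sum_{x,l}z_{l,x}\sigma_{l,x}^\dagger\widetilde\Omega.
$$

Let $\mathcal G$ be the generator of $U_t=e^{t\mathcal G}$. For almost local $o$, the vector $o\widetilde\Omega$ lies in its domain and

$$
\mathcal G\,o\widetilde\Omega=-i\sum_y[g_y,o]\widetilde\Omega=\sum_{y,i}\big(\sigma_{i,y}^\dagger a_{i,y}-\sigma_{i,y}a_{i,y}^\dagger\big)o\widetilde\Omega.
$$

The first two identities in (7) give $\mathcal G\mathsf A(z)=-\mathsf S(z)$. The third gives $\mathcal G\mathsf S(z)=\mathsf A(z)+\mathsf E$, where

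$$
\mathsf E=\sum_{y,i}\sigma_{i,y}^\dagger\sum_{x,l}(z_{l,x}-z_{l,y})\,[a_{i,y},b_{l,x}^\dagger]\widetilde\Omega.
$$

The terms with different $(y,i)$ are orthogonal. By (1) and Minkowski's inequality,

$$
\|\mathsf E\|\le C\sum_x\langle x\rangle^{-D-2}\|z_{\cdot+x}-z\|_{\ell^2}\le C\|\nabla z\|_{\ell^2}.
$$

The vector $\psi_t=\cos t\,\mathsf S(z)+\sin t\,\mathsf A(z)$ satisfies $\mathcal G\psi_t-\partial_t\psi_t=\cos t\,\mathsf E$. Duhamel's formula on $[0,\pi/2]$ yields

$$
\|U\mathsf S(z)-\mathsf A(z)\|\le C\|\nabla z\|_{\ell^2}. \tag{10}
$$

**Step 2: the discarded modes.** We have $-i\delta\cdot k(\tau)=\sum_{l\le m}(v_l^\dagger\delta)e_l$, and therefore

$$
-iX_0\widetilde\Omega=\mathsf S(\Gamma u)+\sum_{l>r}\sum_x(v_l^\dagger u_x)\,e_{l,x}\widetilde\Omega.
$$

The function $x\mapsto\omega_\tau(e_l^\dagger e_{l,x})$ is positive definite and decays faster than any power. Its Fourier transform $S_l$ is non-negative, with $S_l(0)=\lambda_l$. Hence, on $[-\pi,\pi]^D$,

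$$
S_l(p)\le S_l(p)+S_l(-p)\le2\lambda_l+C|p|^2.
$$

By Plancherel's theorem, each discarded mode has squared norm at most $2\lambda_{r+1}\|u\|_{\ell^2}^2+C\|\nabla u\|_{\ell^2}^2$.

Define the self-adjoint operator $Y$ by $-iY=\sum_{x,l}(\Gamma u_x)_l\sigma_{l,x}^\dagger-\text{h.c.}$ Then $-iY\widetilde\Omega=\mathsf A(\Gamma u)$, and $e^{-iY}\widetilde\Omega$ is the target state in the theorem. Put

$$
\widetilde X_s=UX_sU^\dagger,\qquad\widetilde V_s=UV_sU^\dagger,\qquad Z=\widetilde X_0-Y.
$$

Together with (10), the preceding estimate gives

$$
\|Z\widetilde\Omega\|\le C\big(\|\nabla u\|_{\ell^2}+\sqrt{\lambda_{r+1}}\,\|u\|_{\ell^2}\big). \tag{11}
$$

**Step 3: the nonlinear error.** Write $\operatorname{sd}_s$ for the standard deviation in the state $\widetilde V_s\widetilde\Omega$. By (L1), $\widetilde V_s$ implements a flow whose bounds do not depend on $u$. Thus (4) applies to $\operatorname{sd}_s$ uniformly.

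The path $e^{isY}\widetilde V_s\widetilde\Omega$ has speed $\operatorname{sd}_s(\widetilde X_s-Y)$ in the metric $d$. Since $\widetilde V_1\widetilde\Omega=U(\Psi_u\otimes\mathbf 0)$, the distance in the theorem is at most

$$
\int_0^1\big(\operatorname{sd}_s(\widetilde X_s-\widetilde X_0)+\operatorname{sd}_s(Z)\big)\,ds. \tag{12}
$$

By the Lipschitz property of $k$ and (L1), the term of $\widetilde X_s-\widetilde X_0$ centred at $x$ has $\|\cdot\|_{q,x}$-norm at most $C|u_x|^2$. So (4) bounds the first integrand by $C\|u\|_{\ell^4}^2$.

For the second, use $\operatorname{sd}_s(Z)=\operatorname{sd}_0(\widetilde V_s^\dagger Z\widetilde V_s)$. The Heisenberg equation gives

$$
\operatorname{sd}_s(Z)\le\|Z\widetilde\Omega\|+\int_0^s\operatorname{sd}_t\big([\widetilde X_t,Z]\big)\,dt.
$$

Write $Z=\sum_xZ^{(x)}$ with $\|Z^{(x)}\|_{p,x}\le C_p|u_x|$ for all $p$. By (1),

$$
\big\|[\widetilde X_t,Z^{(x)}]\big\|_{q,x}\le C|u_x|\sum_y\langle x-y\rangle^{-D-1}|u_y|.
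$$

By the Hölder and Young inequalities, the right side has $\ell^2$ norm at most $C\|u\|_{\ell^4}^2$. Another application of (4) gives $\operatorname{sd}_s(Z)\le\|Z\widetilde\Omega\|+C\|u\|_{\ell^4}^2$. Substituting this and (11) into (12) proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We may assume that $L$ is large. Put $w=\lfloor\sqrt L\rfloor$, and let $\Lambda^\pm$ be obtained from $\Lambda$ by adding or removing a boundary layer of width $w$. Take $u_x=\delta$ on $\Lambda^+$ and $u_x=0$ elsewhere.

We use four estimates.

**(a)** The flow defining $\Psi_u$ has the same terms as the flow (2) within distance $w$ of $\Lambda$. By (L2) with large $p$, the marginal of $\Psi_u$ on $\Lambda$ is within $C/N$ of $\rho_\Lambda(\tau+\delta)$ in trace norm.

**(b)** For $x$ within distance $w/2$ of $\Lambda^-$, we have $\|g_x-\Pi_\Lambda g_x\|\le C_pw^{-p}$ for every $p$. By (L2), the truncated and full Heisenberg evolutions of any observable $O$ supported in $\Lambda^-$ differ by at most $C\|O\|/N$.

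**(c)** Theorem 1 shows that $U(\Psi_u\otimes\mathbf 0)$ is within
$$
C\sqrt N\,|\delta|\big(|\delta|+L^{-1/2}+\sqrt{\lambda_{r+1}}\big)
$$
of $\Omega\otimes\bigotimes_x\phi_{u_x}$ in trace norm.

**(d)** Since $|\Lambda^+\setminus\Lambda^-|\le CNL^{-1/2}$, replacing $\phi_\delta$ by $|0\rangle$ on any part of this layer changes the product state by at most $C\sqrt N|\delta|L^{-1/4}$.

To bound the forward error, let $O$ act on the ancillas in $\Lambda^-$. Its truncated Heisenberg evolution is supported in $\Lambda$, so (a) lets us replace $\rho_\Lambda(\tau+\delta)$ by $\Psi_u$. By (b) we may then use the full evolution, and by (c) the product state. Taking the supremum over $\|O\|\le1$, and using (d) for the reset ancillas, gives (9).

Define $\mathcal T'_\Lambda$ as follows. Pad the $N$ ancillas with the vacuum outside $\Lambda$, add the spins in the state $\Omega$, apply $U^\dagger$, and restrict to the spins in $\Lambda$. This is a channel between finite-dimensional systems and does not depend on $\delta$. Estimates (d), (c) and (a) give (9). ∎

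## Appendix D: Proofs of Lemma 3 and Theorem 3

### Proof of Lemma 3

For real $\delta\ne0$, put $e=-i\delta\cdot k(\theta)$. By (S) and Lemma 1, the derivative of the state in the direction $\delta$, evaluated on the fixed operator $e^+$, is

$$
\sum_x\langle e_x\Omega,e\Omega\rangle=\delta^TQ(\theta)\delta>0.
$$

By (1), this derivative is also non-zero on a strictly local truncation of $e^+$.

It follows that there are a cube $X$ and $c>0$ with

$$
\|\rho_X(\theta)-\rho_X(\theta')\|_1\ge c|\theta-\theta'|\qquad(\theta,\theta'\in\Theta). \tag{13}
$$

Otherwise, take pairs violating (13) for cubes increasing to $\mathbb Z^D$ and constants decreasing to zero, and pass to a subsequence on which the points and their directions converge. Distinct limits contradict injectivity. Equal limits give a direction in which the derivative vanishes on every local observable, which we have just excluded.

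Fix an informationally complete measurement on $X$, with probability vector $P(\theta)$. By (S) and (13), $P$ is bi-Lipschitz. For large $N$, the region $\Lambda_1$ contains $\tilde n\ge N^{1-\epsilon}$ translates of $X$ at mutual distances at least $N^{\epsilon/(3D)}$. Measure each of them, and let $\hat P$ be the empirical frequencies.

By (3), any mixed moment of fixed order factorises over distinct translates, up to an error smaller than every power of $1/N$. The moment bound for independent bounded variables therefore gives

$$
\mathbb E_\theta|\hat P-P(\theta)|^{2j}\le C_j\tilde n^{-j}
$$

for each fixed $j$. Markov's inequality yields $\mathbb P_\theta(|\hat P-P(\theta)|>\ell_N)\le C_jN^{-\epsilon j}$. Take $j\ge2/\epsilon$.

Let $\tilde\theta_N$ minimise $|\hat P-P(\tau)|$ over $\tau\in\Theta_N$. Since $\Theta_N$ is an $\ell_N$-net and $P$ is bi-Lipschitz, the event $|\hat P-P(\theta)|\le\ell_N$ implies $|\tilde\theta_N-\theta|\le K\ell_N$. ∎

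### Proof of Theorem 3(i)

We use the local asymptotic minimax theorem for independent copies [25, Theorems 5.3 and 5.6 in the arXiv version]. For a smooth finite-dimensional pure-state model with non-singular QFI, it states that inequality (i) holds for $N$ copies, with the Holevo bound of one copy on the right. The form with the infimum inside the limits follows from the form for sequences of estimators by a diagonal argument.

Apply Theorem 2 with $\tau=\theta$ and $r=\operatorname{rank}Q(\theta)$. For fixed $R$, project the estimator of $h$ onto $\{|h|\le R\}$ in the $W$-norm. This does not increase the loss and makes it bounded.

Composing the measurement with $\mathcal T'_\Lambda$ gives an estimator for $\phi_{h/\sqrt N}^{\otimes N}$. By (9), its rescaled risk is the same up to $o(1)$, uniformly in $|h|\le R$ and in the measurement. The Holevo bound of this model is $\mathcal H^W(Q(\theta))$, which proves (i). ∎

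### Proof of Theorem 3(ii)

Call $\tau\in\Theta_N$ *good* if $|\tau-\theta_N|\le K\ell_N$. As in Le Cam's discretisation argument, the number of good points is bounded. The other values of $\tilde\theta_N$ have total probability $O(N^{-2})$, and so contribute $O(N^{-1})$ to the rescaled risk. Fix a good $\tau$ and put $\delta=\theta_N-\tau$. All estimates below are uniform over good points.

**The matrix $\Gamma$.** By (S) and the Leibniz rule, each summand of $Q$ is Lipschitz in the parameter with a constant independent of $x$. Each summand is also $O(\langle x\rangle^{-2D-2})$. Taking the geometric mean of these two bounds and summing gives

$$
\|Q(\tau)-Q(\theta)\|\le C|\tau-\theta|^{1/2}.
$$

For large $N$, Step 2 therefore selects $r=\operatorname{rank}Q(\theta)$. The eigenvalue $\lambda_r$ is bounded below, $\lambda_{r+1}\le C\ell_N^{1/2}$, and $\Gamma^\dagger\Gamma\to Q(\theta)$.

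The function $\mathcal H^W$ is continuous where $\operatorname{Re}Q>0$. To see this, use the factorisation by $Q^{1/2}$ in (5). Minimisers are locally bounded, and a minimiser at one point becomes feasible at a nearby point after a real linear transformation close to the identity. Hence $\operatorname{Tr}WV\to\mathcal H^W(Q(\theta))$, and $V$ is bounded.

**The risk for independent copies.** Suppose first that the ancillas are exactly in the state $\phi_\delta^{\otimes n}$. The generators of $\phi_\delta$ and of the basis rotation both exchange $|0\rangle$ with its orthogonal complement. Only odd orders therefore enter the amplitude of outcome $j$, which equals $\langle f_j,\Gamma\delta\rangle-\Delta_N+O(\Delta_N^3)$. Its probability is

$$
p_j=\Delta_N^2-2\Delta_N\operatorname{Re}\langle f_j,\Gamma\delta\rangle+O(\ell_N^2+\Delta_N^4).
$$

Consequently,

$$
\mathbb E\,y_j=\operatorname{Re}\langle f_j,\Gamma\delta\rangle+o(N^{-1/2}),\qquad N\operatorname{Cov}(y)\to\tfrac14\mathbf 1.
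$$

By the constraint in (5), $2V^{1/2}y$ has mean $\delta+o(N^{-1/2})$ and covariance $(V+o(1))/N$. Its rescaled risk thus tends to $\mathcal H^W(Q(\theta))$. Since $np_j\to\infty$, the Lindeberg central limit theorem gives asymptotic normality.

Projection onto the ball does not increase the loss, and it is inactive with probability tending to one. By Fatou's lemma, $\hat\delta$ has the same limiting rescaled risk. Its standardised error is asymptotically standard normal; here $V^{-1}$ is bounded by the constraints in (5).

**Return to the lattice.** Let $\varrho$ be the joint state of $\Lambda_1$ and the ancillas after applying $\mathcal T_{\Lambda_2}$ with the fixed reference $\tau$. By Theorem 2, its ancilla marginal is within

$$
\eta_N=CN^\epsilon\big(N^{-1/2+\epsilon}+N^{-1/(4D)}+N^{-1/8+\epsilon/4}\big)
$$

of $\phi_\delta^{\otimes n}$. Since this state is pure, the gentle measurement lemma gives

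$$
\big\|\varrho-\rho_{\Lambda_1}(\theta_N)\otimes\phi_\delta^{\otimes n}\big\|_1\le C\sqrt{\eta_N}. \tag{14}
$$

The first measurement and $\mathcal T_{\Lambda_2}$ act on disjoint regions. Expectations restricted to the event $\{\tilde\theta_N=\tau\}$ can therefore be computed in $\varrho$. On this event the rescaled loss is at most $CN^{2\epsilon}$. By (14), its contribution to the rescaled risk is

$$
\mathbb P_{\theta_N}(\tilde\theta_N=\tau)\big(\mathcal H^W(Q(\theta))+o(1)\big)+O\big(N^{2\epsilon}\sqrt{\eta_N}\big).
$$

Our choice of $\epsilon$ gives $N^{4\epsilon}\eta_N\to0$. Summing over the bounded number of good points proves convergence of the risk. The same argument, with a bounded continuous function of the standardised error in place of the loss, proves asymptotic normality. ∎
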